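# Which Peak Does a Monitoring Function Find? Dwell-Time Selection and Optimal Modulation in Scalar Extremum Seeking

Claude

*Autonomous unpublished manuscript*

## Abstract

An extremum seeking controller based on a monitoring function reverses a relay whenever the output error meets a decaying envelope. Aminde, Oliveira and Hsu proposed adding a decreasing margin to this envelope in order to pass local extrema. We determine where the resulting search ends. The plant is a scalar integrator with unknown gain, the map is coercive and strictly monotone outside a bounded interval, and the initial conditions are bounded. The tuning is slow: the envelope decays at a small rate, and the margin decreases over a sufficiently wide range, no faster than $c/k$ with $c$ large.

Barring ties, at every valley the search takes the side that needs more time to cross. It can therefore leave the global maximum and converge to a lower peak. An exponential modulation of the control amplitude corrects this. Consider $L$-Lipschitz maps whose local extrema lie in an interval of length $D$, whose slope is bounded away from zero elsewhere, and whose maximum value is known to within $\Omega$. With an amplitude ratio $R\to\infty$, the worst-case ultimate loss is $(1+o(1))\sqrt{LD\Omega\ln 2/\ln R}$. Under slow tuning, no nondecreasing modulation improves this leading term. With a positive final margin, the practical convergence results extend to stable linear dynamics with nonzero static gain and unknown relative degree.

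## 1 Introduction

Extremum seeking control (ESC) steers a plant towards the maximum of an unknown map using measurements of the map's value [2]. In source seeking, the position of the vehicle is often unavailable as well. If the field has several peaks, the controller must then choose among them without being able to record where they are.

For dither-based ESC, Tan, Nešić, Mareels and Astolfi [3] reach the global extremum by slowly reducing the dither amplitude. Their sufficient condition concerns the averaged system. It holds for quartic maps and fails for a sextic one. Later results allow local extrema of limited depth [4], or assume that the gradient flow of a smoothed map is globally stable [5]. Sampled-data schemes can run a global optimization algorithm [6], but they must be able to command the points at which the map is evaluated. Optimotaxis [7] needs no position measurement, and drives randomly moving agents to a density that is large where the signal is large.

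Monitoring functions were introduced to handle unknown control directions in sliding mode control; see [8]. Aminde, Oliveira and Hsu [1] applied them to ESC. Their theorems concern maps with one stationary point, as does the recent sliding mode analysis in [9]. For maps with several peaks, they add to the monitoring function a sequence $c(k)$ that decreases to zero [1, Section 3.5]. A simulation then shows convergence to the global maximum. To our knowledge, it has not been asked which peak this rule selects in general.

In this paper we answer that question for scalar plants and slow tunings, as defined in Section 3. The peak is selected by crossing time, and with a constant control amplitude the wider side of each valley wins (Theorem 1). Thus the rule of [1] does not by itself ensure global optimization.

Crossing times depend on the modulation function, which the designer chooses. An exponential modulation gives any prescribed accuracy, with a single tuning, over a class of Lipschitz maps that may have infinitely many peaks. We find the exact leading term of its worst-case loss and show that it is optimal among nondecreasing modulations (Theorem 2). In contrast with [3–5], no assumption is made on an averaged or smoothed map, and the local extrema need not be shallow. In contrast with [6], no position is commanded or stored. The price is a slow search, and we make no claim about its speed. Section 4 extends the practical convergence results to unknown relative degree.

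Several ideas have precedents. A search confined by a moving level appears in the great deluge heuristic [10]. The schedule $c/k$ plays a role like that of $c/\ln k$ in simulated annealing [11]. Shaping the time spent near each point through the measured signal is the idea behind [7], and following the larger branch of a tree is the heavy path construction [12]. The closest dynamical model we know is the nearly elastic particle of Freidlin and Hu [13], which loses energy at each collision and, in the limit, chooses a well at random. Here each reversal raises the level and each crossing lowers it, and this makes the choice deterministic. The proofs do not use results from these works.

## 2 Preliminaries and problem formulation

Sets such as $\{z:E(z)<h\}$ are written $\{E<h\}$. A *peak* is a strict local maximizer. Consider the plant

$$\dot z=b(z)u,\qquad y=\Phi(z),\tag{1}$$

where $z,u,y\in\mathbb R$ and only $y$ is measured. Let $y^*=\max\Phi$.

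**(A1)** (*Input gain*): The function $b$ is continuous and never zero.

Neither $b$ nor its sign is known to the controller.

**(A2)** (*Cost function*): The map $\Phi$ is continuous and tends to $-\infty$ as $|z|\to\infty$. There is a compact interval $\mathcal Z$, containing $z(0)$, such that $\Phi$ is strictly increasing to the left of $\mathcal Z$ and strictly decreasing to its right. A number $M>y^*$ is known.

The interval $\mathcal Z$ may be enlarged at will, so the results are semi-global. Define

$$E(z):=M-\Phi(z),\qquad E_*:=\min E>0.$$

The next assumption is needed only for the uniform bounds of Theorem 2.

**(A3)** (*Uncertainty bounds*): There are known positive constants such that $\underline b\le|b|\le\bar b$, the length of $\mathcal Z$ is at most $D$, $\Phi$ is $L$-Lipschitz, $|\Phi'|\ge L_\Phi$ almost everywhere outside $\mathcal Z$, and $\underline E\le E_*\le\bar E$. Here $L_\Phi\le L$ and $\Omega:=\bar E-\underline E>0$.

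## 3 Peak selection via monitoring function

We use the controller of [1] with its reference saturated at $M$. The error is $e=y-M$, so that $|e|=E(z)$. Starting from $t_0=0$, the control and the monitoring function on $[t_k,t_{k+1})$ are

$$u=\pm(-1)^k\rho(|e|),\qquad \varphi_m(t)=w(t)+r_k,\qquad w(t):=|e(t_k)|\,e^{-\lambda(t-t_k)}.\tag{2}$$

The next switching time $t_{k+1}$ is the first time at which $|e|$ meets $\varphi_m$. The initial sign is arbitrary, $\lambda>0$, and the modulation function $\rho$ is continuous and positive.

The margins $r_k$ are positive and nonincreasing, with limit $r\ge0$, and satisfy

$$\frac1{r_{k+1}}-\frac1{r_k}\le\frac1c\tag{3}$$

for some $c>0$. An example is $r_k=r+c/(k+k_0)$ with $k_0>0$, which is the form used in the simulation of [1].

We say that a property holds **for slow tunings** if, for every sufficiently large $\Theta$, there are $c_*,\lambda_*,\theta_*>0$ such that it holds whenever

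$$r_0=\lambda\Theta,\qquad c\ge c_*,\qquad \lambda\le\lambda_*,\qquad r\le\lambda\theta_*.$$

### 3.1 Error Dynamics

The motion on $[t_k,t_{k+1}]$ is called *leg $k$*. Put $z_k=z(t_k)$, $E_k=E(z_k)$ and $\ell_k=t_{k+1}-t_k$. On leg $k$,

$$E(z(t))\le E_ke^{-\lambda(t-t_k)}+r_k,\quad\text{with equality at }t=t_{k+1}.\tag{4}$$

Every leg has positive and finite duration, by (A1) and (A2). We never use that $t_{k+1}$ is the *first* time of equality. Accordingly, a *solution* is any motion that reverses at times $t_k$ satisfying (4). This freedom is needed in Section 4.

From (4),

$$E_{k+1}-E_k\ge r_k-\lambda E_k\ell_k.\tag{5}$$

Condition (3) gives $\sum r_k=\infty$. Hence $t_k\to\infty$ along every bounded solution.

The *dwell time* of a set $S$ is

$$T(S):=\int_S\frac{dz}{|b(z)|\,\rho(E(z))}.$$

For an interval, this is the time needed to cross it. We write $T[p,q]$ for the dwell time between two points, and $T[p,J]$ for that between a point and an interval.

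Informally, crossing an interval $J$ at level $h$ lowers $w$ by about $\lambda hT(J)$, while a reversal raises it by $r_k$. A well of $E$ can hold the state once the first effect exceeds the second. As $r_k$ decreases, this happens first for the well with the larger dwell time.

### 3.2 Monitoring Function Properties

The main difficulty is that many reversals may occur between two visits to a point. The next lemma shows that together they raise $w$ by at most one margin.

**Lemma 1.** *Assume (A1)–(A2). Let $\tau\in[t_j,t_{j+1})$, $p=z(\tau)$ and $H=w(\tau)+r_j$. Then:*

**(a)** *until the state returns to $p$, one has $E(z(t))\le He^{\lambda T[p,z(t)]}$;*

**(b)** *if it first returns at time $\tau'$, then $w(\tau'^-)\le H$.*

**Proof:** Take the signed dwell time from $p$ as coordinate $s$, oriented so that leg $j$ moves to the right. Then $|\dot s|=1$. Write $s_k=s(t_k)$, regard $E$ as a function of $s$, and define

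$$\Gamma_k(s)=r_k+(H-r_k)e^{\lambda s},\qquad F(a,s)=e^{\lambda(2s-a)}-e^{\lambda a}.$$

For $k\ge j$ and $s\ge0$ we have $H\le\Gamma_k(s)\le\Gamma_{k+1}(s)\le He^{\lambda s}$. The function $F$ decreases in $a$ and increases in $s$, and

$$r_k\le(H-r_k)F(a,s)\iff\Gamma_k(a)e^{-\lambda(s-a)}+r_k\le\Gamma_k(s).\tag{6}$$

Consider the leftward legs $k=j+1,j+3,\dots$ that begin before the return. Let $\bar s_k$ be the largest position reached during $[\tau,t_k]$. We prove by induction:

- $(P_k)$: $E\le\Gamma_k$ on $[0,\bar s_k]$.
- $(Q_k)$: if $s_{k+1}>0$, then $r_k\le(H-r_k)F(s_{k+1},\bar s_k)$.

Statement $(P_{j+1})$ holds because $E\le H$ on the rest of leg $j$.

Assume $(P_k)$ and the earlier statements, and let $a=s_{k+1}>0$. If $k\ge j+3$ and $a\le s_{k-1}$, then $(Q_k)$ follows from $(Q_{k-2})$ by monotonicity. Otherwise $a$ was passed on leg $k-1$. Put $q=e^{\lambda\ell_k}$. Applying (4) on legs $k$ and $k-1$ gives

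$$E_k/q+r_k=E(a)\le r_{k-1}+(E_k-r_{k-1})q\le r_k+(E_k-r_k)q.$$

Thus $r_kq\le(E_k/q)(q^2-1)$. By $(P_k)$, we have $E_k/q=E(a)-r_k\le(H-r_k)e^{\lambda a}$. Therefore

$$r_k\le(H-r_k)e^{\lambda a}(q^2-1)=(H-r_k)F(a,s_k),$$

which implies $(Q_k)$.

If leg $k+1$ reaches a point $s>\bar s_k$, then (4), $(P_k)$, $(Q_k)$ and (6) give

$$E(s)\le\Gamma_k(a)e^{-\lambda(s-a)}+r_k\le\Gamma_k(s).$$

This proves $(P_{k+2})$, and (a) follows. A return takes place on a leftward leg $k$, and then $w(\tau'^-)=E_ke^{-\lambda s_k}\le H$. $\square$

Let $J$ be a compact interval on which $E\le h$. The state is *captured by $(J,h)$* at time $\tau$ if $z(\tau)\in J$ and $w(\tau)\le h$. Every switching in $J$ is a capture.

**Lemma 2.** *Assume (A1)–(A2), and let $J$ be as above.*

**(a)** *Suppose a capture occurs during $[t_j,t_{j+1})$ and $r_j\le\lambda hT(J)$. Then $w\le h$ at every subsequent exit from $J$, and from the capture onwards*

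$$E(z(t))\le(h+r_j)e^{\lambda T[z(t),J]}.$$

**(b)** *Let $g>1$ and $h'\ge h$. Suppose that $r_j\le\lambda hT(J)/g$, and that on $[t_j,t_{j'}]$ there is no capture and $w\le h'$. Then the number $N_J$ of legs in this time interval that meet $J$ satisfies*

$$(N_J-1)(1-1/g)\,\lambda hT(J)\le h'-h.$$

**Proof:** (a) While the state stays in $J$, the signal $w$ either decreases or is reset to a value at most $h$. So $w\le h$ at the first exit, and $w\le h+r_j$ on return by Lemma 1(b). Before leaving again, the state either switches in $J$ or crosses $J$. In the second case it leaves with $w\le(h+r_j)e^{-\lambda T(J)}\le h$. Induction and Lemma 1(a) prove the claim.

(b) There is no switching in $J$, so each leg that meets $J$ crosses it. Let $w_1,w_2,\dots\in(h,h']$ be the values of $w$ at the successive exits. Lemma 1(b) gives

$$w_{i+1}+\lambda hT(J)\le w_{i+1}e^{\lambda T(J)}\le w_i+\lambda hT(J)/g.$$

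Summing over $i$ finishes the proof. $\square$

### 3.3 Margin Design

We now give a geometric condition under which the state descends through prescribed sets. Fix $1<g\le2$ and $h_0>\max_{\mathcal Z}E$. Put

$$h_i=h_0g^{-i},\qquad J_0=\{E\le h_0\},\qquad m_0=T(J_0),\qquad K_0=\{E<gh_0\}.$$

By (A2), $J_0$ and $K_0$ are intervals. A *ladder* consists of numbers $m_0\ge m_1\ge\dots\ge m_I>0$, with $I\ge1$, and families $\mathcal J_0=\{J_0\},\mathcal J_1,\dots,\mathcal J_I$ with the following properties.

- **(L1)** The family $\mathcal J_i$ consists of at most $n$ disjoint compact intervals in $\{E\le h_i\}$, each of dwell time at least $m_i$. For $J\in\mathcal J_i$, let $K_i(J)$ be the component of $\{E<gh_i\}$ containing $J$.
- **(L2)** For $i\ge1$ and $J'\in\mathcal J_{i-1}$, each component of $K_{i-1}(J')\setminus\bigcup\mathcal J_i$ has dwell time at most $m_i/g^5$.

**Proposition 1.** *Assume (A1)–(A2). Given a ladder, suppose that*

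$$r_0=\lambda h_0m_0,\qquad r<\frac{\lambda h_Im_I}{g^2},\qquad c\ge\frac{125\,nh_0}{(g-1)^2},\qquad r_0+12\lambda h_IT(K_0)<(g-1)h_I.\tag{7}$$

*Let $k_i$ and $k_i'$ be the first indices with $r_k\le\lambda h_im_i/g$ and $r_k\le\lambda h_im_i/g^2$, respectively. Then every solution stays in $K_0$ and exists for all time. For each $1\le i\le I$, it is captured during $[t_{k_i},t_{k_i'}]$ by some $(J,h_i)$ with $J\in\mathcal J_i$, and it stays in $K_i(J)$ afterwards.*

**Proof:** The last condition in (7) implies $\lambda T(K_0)<1/12$, $r_0<h_I$ and

$$(h_i+r_0)e^{\lambda T(K_0)}<gh_i\qquad(0\le i\le I).$$

By Lemma 2(a), a capture by $(J,h_i)$ with margin at most $\lambda h_im_i$ therefore confines the state to $K_i(J)$. At $t=0$ the state is captured by $(J_0,h_0)$, so it stays in $K_0$.

We proceed by induction on $i$, noting that $k_i\ge k_{i-1}'$ for $i\ge2$. Write $h=h_i$, $m=m_i$ and $h'=g^2h$. During $[t_{k_i},t_{k_i'}]$ the state lies in some $K_{i-1}(J')$, so $E$ and $w$ are at most $h'$. Suppose that no capture by a member of $\mathcal J_i$ occurs in this time interval. Lemma 2(b) gives

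$$\lambda\sum_{J\in\mathcal J_i}N_JT(J)\le\lambda T(K_0)+ng(g+1)\le7n.$$

A leg that crosses $p$ members of $\mathcal J_i$ contains $p+1$ further pieces, each bounded by (L2). Hence

$$\ell_k\le m/g^5+2\sum_{J\text{ crossed by leg }k}T(J).$$

For $k_i\le k<k_i'$ we have $\lambda h'm/g^5<r_k/g$. Summing (5) over these indices gives

$$h'\ge(1-1/g)\sum r_k-14nh'.$$

Since $h'\le2h_0$, it follows that $\sum r_k\le60nh_0/(g-1)$.

On the other hand, (3) gives $\ln(r_k/r_{k+1})\le r_k/c$. Also $k_i\ge1$ and $r_{k_i-1}/r_{k_i'}>g$. Consequently

$$\frac{c(g-1)}2\le c\ln g\le r_0+\sum r_k\le\frac{61nh_0}{g-1},$$

contrary to (7). $\square$

### 3.4 Peak Selection Result

Let $z^\dagger$ be a peak and $h>E(z^\dagger)$. Denote by $W(h)$ and $W^+(h)$ the components containing $z^\dagger$ of $\{E<h\}$ and $\{E\le h\}$, respectively. We call $z^\dagger$ **dominant** if

$$T(W(h))>\tfrac12\,T(W^+(h))\qquad\text{for all }h>E(z^\dagger).$$

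There is at most one dominant peak. Indeed, if there were two, take $h$ to be the maximum of $E$ between them. Their sets $W(h)$ would be disjoint subsets of the same $W^+(h)$, each carrying more than half of its dwell time.

Suppose that $\Phi$ has finitely many strictly monotone pieces and that its valleys have distinct heights. As $h$ decreases, a component of $\{E<h\}$ splits in two at each valley. Keep the part with the larger dwell time at every split. If there are no ties, this procedure ends at the dominant peak.

**Theorem 1.** *Consider the plant (1) with the controller (2)–(3). Assume (A1)–(A2), and let $z^\dagger$ be a dominant peak. Then:*

**(i)** *given $\Delta>0$, for slow tunings every solution is bounded, exists for all time, and satisfies $|z(t)-z^\dagger|<\Delta$ after a finite time;*

**(ii)** *if $\Phi$ is $C^1$ with $\Phi'\ne0$ on a punctured neighborhood of $z^\dagger$, then for slow tunings with $r=0$ every solution converges to $z^\dagger$.*

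**Proof:**

**(i) Practical convergence.** The function $m(h)=T(W(h))$ is positive, nondecreasing and left-continuous, and $m(h^+)=T(W^+(h))<2m(h)$. It is continuous for $h>\max_{\mathcal Z}E$. So every large $\Theta$ equals $h_0m(h_0)$ for some $h_0$ in that range.

Choose $E(z^\dagger)<h_a<h_b<h_0$ such that $W(h_b)$ lies within distance $\Delta$ of $z^\dagger$. There is $\kappa_0<2$ such that, for all $g$ close to $1$,

$$m(g^2h)\le\kappa_0\,m(h),\qquad h_a\le h\le2h_0.\tag{8}$$

Otherwise a convergent sequence of counterexamples would give a level with $m(h^+)\ge2m(h)$.

Fix such a $g$ with $1+g^{-5}>\kappa_0$ and $g^2h_a\le h_b$. Let $I$ be the last index with $h_I\ge h_a$. By (8), the families $\mathcal J_i=\{\overline{W(h_i)}\}$ and the numbers $m_i=m(h_i)$ form a ladder. Conditions (7) hold for slow tunings. By Proposition 1, the state eventually stays in $W(gh_I)\subset W(h_b)$.

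**(ii) Exact convergence.** Choose $\Delta$ so that $E$ is $C^1$ with $E'\ne0$ for $0<|z-z^\dagger|\le\Delta$. By (i), we need only consider legs within distance $\Delta$ of $z^\dagger$.

Suppose that a leftward leg $k$ ends to the right of $z^\dagger$. Then $E_{k+2}\ge E_{k+1}$. By (4) and $r_{k+1}\le r_k$, this gives $E_{k+1}e^{-\lambda\ell_{k+1}}\ge E_ke^{-\lambda\ell_k}$, that is,

$$\lambda(\ell_k-\ell_{k+1})\ge\ln(E_k/E_{k+1})>0.\tag{9}$$

Thus $z_{k+2}<z_k$. The same argument applies on the left. So, during an excursion to one side of $z^\dagger$, the first turning point is the farthest.

Fix $h>E(z^\dagger)$ close to $E(z^\dagger)$, and let $J=\overline{W(h)}$. Suppose the state eventually stays to the right of $J$. There $E'$ is bounded below by a positive constant, so $\ln(E_k/E_{k+1})$ is at least a fixed positive multiple of $\ell_k$ on leftward legs. The differences $\ell_k-\ell_{k+1}=T[z_{k+2},z_k]$ have a finite sum over these legs. By (9), the total duration of all legs is finite, contradicting $t_k\to\infty$. The left side is treated in the same way.

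Hence infinitely many legs meet $J$. Since $r_k\to0$, Lemma 2(b) yields captures by $(J,h)$ on arbitrarily late legs $j$. By Lemma 2(a), the first turning point of each later excursion from $J$ has $E\le h+r_j$, and it is the farthest one. So $\limsup E(z(t))\le h$. Let $h$ decrease to $E(z^\dagger)$. $\square$

**Remark 1** (Affine modulation). For the integrator plant, [1, Section 4] uses a modulation of the form $\rho=(k_m+\lambda|e|)/\underline k_p+\delta$, which depends on $\lambda$. Since $\kappa_0<1+g^{-5}$ strictly, the proof above also applies when $\rho$ converges locally uniformly to a positive limit as $\lambda\to0$. Dominance then refers to the limit. With $k_m$, $\underline k_p$ and $\delta$ fixed, that limit is constant. For constant $b$, the search therefore takes the wider side of every valley.

**Remark 2** (The constant $c$ must be large). Let $z'$ be any peak, and define $W$ with respect to $z'$. Fix $\Theta$ and levels $E(z')<h_a<h<h_b$. Put $J=\overline{W(h)}$ and $r_k=c/(k+k_0)$, with $r_0=\lambda\Theta$. The margins that exceed $\lambda hT(J)$ have sum at most

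$$r_0+c\max\Big\{0,\ \ln\frac{\Theta}{hT(J)}\Big\}.$$

For small $c$ and $\lambda$, this is less than $h-h_a$. By (4), a solution starting in $W(h_a)$ is then still in $J$ at the first switching with $r_k\le\lambda hT(J)$. For small $\lambda$, Lemma 2(a) keeps it in $W(h_b)$ forever. Thus a large $c$ selects one peak, while a small $c$ lets each peak keep the solutions that start near it.

### 3.5 Modulation Function Design

Theorem 1 suggests moving slowly where the output is high. For a fixed map with finitely many peaks, this recovers the global maximum.

**Corollary 1.** *Assume (A1)–(A2). Suppose that $\Phi$ has finitely many strictly monotone pieces and a unique global maximizer $z^*$. If $\rho(v)=e^{\beta v}$ with $\beta$ sufficiently large, then $z^*$ is dominant, so Theorem 1 applies to it.*

**Proof:** Dominance needs checking only at the finitely many levels $h$ of the local maxima of $E$. If there are any, let $E_2>E_*$ be the second lowest local minimum value of $E$. At each such level, $T(W^+(h)\setminus W(h))=O(e^{-\beta E_2})$. A fixed neighborhood of $z^*$ contributes at least a positive constant times $e^{-\beta(E_*+E_2)/2}$ to $T(W(h))$. $\square$

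A design should not depend on the unknown map, and the control amplitude is limited in practice. We therefore ask for the best guarantee over the class (A3) when the largest and smallest amplitudes have ratio at most $R$. Define

$$\eta_R=\sqrt{\frac{LD\Omega\ln2}{\ln R}},\qquad\varepsilon_R=\frac{\ln\ln R}{\ln R}.$$

For a fixed $\rho_0>0$, consider the saturated exponential modulation

$$\rho(v)=\rho_0\min\{R,\ e^{\beta(v-\underline E)}\},\qquad\beta=\frac{\ln R}{\Omega+2\eta_R}.\tag{10}$$

**Theorem 2.** *Consider the plant (1) with the controller (2)–(3). There is $C_0$, depending only on the constants in (A3), such that the following holds for all sufficiently large $R$.*

**(i)** *With the modulation (10), for slow tunings, every solution for every plant satisfying (A1)–(A3) has*

$$\limsup_{t\to\infty}\,(y^*-y(t))\le\eta_R+C_0\varepsilon_R.$$

*The tuning thresholds can be chosen the same for all these plants.*

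**(ii)** *For every nondecreasing modulation with $\rho(\bar E)\le R\rho(\underline E)$, there is a plant satisfying (A1)–(A3) such that, for slow tunings, every solution has*

$$\liminf_{t\to\infty}\,(y^*-y(t))\ge\eta_R-C_0\varepsilon_R.$$

**Proof:**

**(i) Upper bound.** We build a ladder with $g=1+1/\beta$. Put $h^\sharp=2\bar E+LD$, which exceeds $\max_{\mathcal Z}E$.

*High levels.* For $h\ge h^\sharp$, let $m(h)=T(\{E\le h\})$. Since $\rho$ is nondecreasing and $h\ge2E_*$,

$$m(g^2h)-m(h)\le\frac{2(g^2-1)h}{L_\Phi\,\underline b\,\rho(h)},\qquad m(h)\ge\frac{h}{L\,\bar b\,\rho(h)}.\tag{11}$$

For large $R$, the first bound is at most $g^{-5}$ times the second. So we may take $\mathcal J_i=\{\{E\le h_i\}\}$ and $m_i=m(h_i)$ while $h_i\ge h^\sharp$.

All later steps take place in $K=\{E<4h^\sharp\}$, an interval of length at most $D'=D+8h^\sharp/L_\Phi$.

*A gap among the dwell times.* Put

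$$\kappa=1+g^5,\qquad Q=\frac{2\beta LD'\bar b}{\underline b},\qquad\eta=\frac{\ln Q}\beta+\sqrt{\frac{(LD+5\eta_R)\ln\kappa}\beta}.$$

Then $\eta=\eta_R+O(\varepsilon_R)$. For large $R$ we have $Q\ge1$ and $\eta\le2\eta_R$. Let $h=E_*+\eta$, so that $\rho$ is exponential on $[E_*,h]$.

Call a component $J$ of $\{E\le h\}$ a *well* if its *depth* $h-\min_JE$ is positive. List the dwell times of the wells as $T_1\ge T_2\ge\cdots$, and set

$$U_j=T(K)-T_1-\dots-T_j,\qquad n=\lceil\beta\eta/\ln2\rceil.$$

We claim that

$$T_j\ge g^5U_j\quad\text{for some }j\le n.\tag{12}$$

Suppose not. Then $U_j\ge\kappa^{-j}U_0$ for every $j\le n$ in the list. For $0<x<\eta$, let $N(x)$ be the number of wells deeper than $x$. It is finite because $E$ is Lipschitz. Outside these wells $E\ge h-x$, and removing them from $K$ leaves dwell time at least $U_{N(x)}$. Therefore

$$U_{N(x)}\le\frac{D'e^{\beta x}}{\underline b\,\rho(h)}.$$

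Integrating within distance $1/(\beta L)$ of a global minimizer of $E$ gives

$$U_0\ge\frac{2e^{\beta\eta-1}}{\beta L\,\bar b\,\rho(h)}.$$

When $N(x)\le n$, these estimates imply

$$N(x)\ln\kappa\ge\beta(\eta-x)-\ln Q.$$

When $N(x)>n$, the same inequality holds by the choice of $n$. The sum of all depths is therefore

$$\int_0^\eta N(x)\,dx\ge\frac{(\beta\eta-\ln Q)^2}{2\beta\ln\kappa}=\frac{LD+5\eta_R}2>\frac{LD}2+\eta.$$

However, the bottom of every well lies in $\mathcal Z$. Between the bottoms of two wells, the variation of $E$ is at least the sum of their depths. The total variation on $\mathcal Z$ is at most $LD$, and every depth is at most $\eta$. So the depths of any finite set of wells sum to at most $LD/2+\eta$. This contradiction proves (12).

*Low levels.* Take the first $j$ satisfying (12). For every $i$ with $h\le h_i<h^\sharp$, let $\mathcal J_i$ consist of the first $j$ wells, and let $m_i=T_j$. Property (L2) follows from (12). The last level satisfies $h_I<gh$. By Proposition 1, eventually

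$$E(z(t))<g^2h=E_*+\eta_R+O(\varepsilon_R).$$

*Uniformity.* Every $\Theta\ge h^\sharp D'/(\underline b\rho_0)$ equals $h_0m(h_0)$ for some $h_0\ge h^\sharp$. For fixed $\Theta$ and $R$, (11) and (A3) bound $h_0$ and $T(K_0)$ uniformly over the plants. Also $n$ is independent of the plant, $h_I\ge\underline E$, and

$$m_I\ge T_j\ge U_{j-1}/2\ge\kappa^{-n}U_0/2.$$

The last quantity has a uniform positive lower bound. So (7) can be met for all the plants at once.

**(ii) Lower bound.** Take $b\equiv\bar b$ and $\eta=\eta_R-C_1\varepsilon_R$, with $C_1$ chosen below. For $h\in[\underline E+\eta,\bar E]$, a V-shaped well with slopes $\pm L$, rim level $h$ and depth $x\le\eta$ has dwell time

$$V(x)=\frac2{L\bar b}\int_{h-x}^h\frac{dv}{\rho(v)}.$$

Put $G=\ln\rho$ and $\alpha=1/\ln R$. Bound $V(x)$ below by integrating only over $[h-x,\,h-(1-\alpha)x]$. Monotonicity of $\rho$ then gives

$$\ln\frac{V(\eta)}{V(x)}\le\ln\frac\eta{\alpha x}+G(h-(1-\alpha)x)-G(h-\eta).$$

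For $0\le a\le\eta$, cancelling the common part of the two integrals shows that

$$\int_{\underline E+\eta}^{\bar E}\big[G(h-a)-G(h-\eta)\big]\,dh\le(\eta-a)\ln R.$$

By averaging over $h$, we can fix a level for which

$$\int_0^\eta\ln\frac{V(\eta)}{V(x)}\,dx\le\eta(1+\ln\ln R)+\frac{(1+\alpha)\eta^2\ln R}{2(\Omega-\eta)}.\tag{13}$$

Define depths $d_j$ by $V(d_j)=2^{-j}V(\eta)$ for $j\ge0$. At most $1+\log_2(V(\eta)/V(x))$ of them exceed $x$. Hence (13) yields

$$\eta+\sum_{j\ge0}d_j\le\frac{LD}2\,\frac{\eta^2}{\eta_R^2}+O(\eta_R\ln\ln R),$$

where the implied constant does not depend on $C_1$. Now $\eta^2/\eta_R^2\le1-C_1\varepsilon_R/\eta_R$, and $\varepsilon_R/\eta_R$ is a fixed multiple of $\eta_R\ln\ln R$. For large $C_1$, the right side is therefore at most $LD/2$.

Choose $N$ with $d_N<\varepsilon_R$. Place wells of depths

$$d_0,\ d_1,\ \dots,\ d_N,\ d_{N+1},\ d_N$$

side by side, from left to right, and continue $E$ outwards with slopes $\pm L$. The wells have total width at most $D$. Since $V(d_N)=2V(d_{N+1})$, each well except the last has strictly smaller dwell time than all the wells to its right together.

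Lower the ridges between the wells slightly, by amounts that increase from left to right, keeping the slopes and the levels of the bottoms. The width decreases and the strict inequalities persist. The resulting plant satisfies (A1)–(A3), with $E_*=h-\eta$.

As the level falls, the wells now split off one at a time from the left, and each has smaller dwell time than what remains. So the bottom of the last well is the dominant peak. Its loss is $\eta-d_N$. Theorem 1(i), with $\Delta=\varepsilon_R/L$, completes the proof. $\square$

### 3.6 Illustrative examples

Take $b\equiv1$ and $r=0$.

**Example 1.** After a translation and a reflection, a quartic with two peaks of different heights has the form

$$\Phi(z)=\Phi(0)+a_0z^2(a_1-z)(z+a_2),\qquad a_0>0,\quad a_1>a_2>0.$$

Since $\Phi(z)-\Phi(-z)=2a_0(a_1-a_2)z^3$, the right peak is the higher one. Its side of the valley also has the larger dwell time for every nondecreasing $\rho$. So slow tunings always find the global maximum of such a quartic.

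**Example 2.** As in [3], degree six behaves differently. Let

$$\Phi(z)=z^2(1+z)\left(\tfrac65-z\right)(z^2-2z+2).$$

The map is positive on $(-1,0)$ and $(0,6/5)$, and strictly monotone on either side of $[-1,6/5]$. On both intervals

$$(\ln\Phi)''\le2-\frac2{z^2}-\frac1{(6/5-z)^2}<0,$$

so each contains exactly one critical point. The left peak is the global one: $\Phi(-3/4)>1.1$, whereas on the right interval

$$\Phi(z)=z^2(\tfrac65-z)(z^3-z^2+2)\le0.256\cdot2.288<0.6.$$

The right interval is wider. With constant $\rho$, or with the modulation of Remark 1, slow tunings send every solution to the *lower* peak, even one that starts at the global maximizer.

Now take $\rho(v)=e^v$, so that dwell times are proportional to $\int e^{\Phi}$. Direct integration gives $\int_{-1}^0\Phi>0.55$ and $\int_0^{6/5}\Phi<0.332$. Jensen's inequality, and the bound $e^x\le1+1.38x$ on $[0,0.6]$, give

$$\int_{-1}^0e^\Phi>1.73>1.66>\int_0^{6/5}e^\Phi.$$

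With this modulation, slow tunings send every solution to the global maximizer.

## 4 Uncertain and Arbitrary Relative Degrees

Following [1], consider

$$\dot v=u,\qquad\dot x=Ax+Bv,\qquad y=\Phi(Cx),\tag{14}$$

where $A$ is Hurwitz and $b:=-CA^{-1}B\ne0$. The order and the relative degree are unknown. After time-scaling, the linear dynamics act as a small measurement error. We first show that small errors do not change the selection, even over infinitely many switchings.

### 4.1 Perturbation Analysis

In the *perturbed loop*, the plant is $\dot z=b(z)u+\phi(t)$, and the controller (2) receives $|e|=E(z)+\zeta(t)$. Here $\phi$ is measurable, $\zeta$ is continuous, and $|\phi|,|\zeta|\le\nu$.

**Proposition 2.** *Assume the hypotheses of Proposition 1, and let $r>0$. For sufficiently small $\nu$, every solution of the perturbed loop with $z(0)\in\mathcal Z$ exists for all time and stays in $K_0$. It eventually stays in $K_I(J)$ for some $J\in\mathcal J_I$.*

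**Proof:** Write $h=h_I$ and $m=m_I$. By (7), we can choose $P_0>h$ with

$$P_0+r_0+12\lambda hT(K_0)<gh.\tag{15}$$

*Finite horizon.* Take any sequence of perturbed solutions with $\nu\to0$. On any fixed number of legs, the states are uniformly bounded. For small $\nu$, their speeds are bounded above and away from zero, so the durations of these legs are bounded too. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges leg by leg.

The limit satisfies (1) and (4), and its legs have positive duration because $r_k>0$. It is thus a solution in the sense of Section 3.1, and Proposition 1 applies to it.

It follows that, for small $\nu$, every perturbed solution stays in $K_0$ up to a time $\tau_0$ with these properties:

- the current margin is at most $\lambda hm/g$, and $w(\tau_0)\le P_0$;
- for some $J\in\mathcal J_I$, one has $E+\nu\le P_0$ on the smallest interval $S_0$ containing $J$ and $z(\tau_0)$.

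*Infinite horizon.* We argue up to the first time after $\tau_0$ at which $E(z)+\nu=gh$, and show that this time does not occur. Until then $z\in K_I(J)$ and $w<gh$. Take $\nu\le r/6$ so small that crossing any interval $S\subset K_I(J)$ takes between $T(S)/g$ and $3T(S)/2$.

Define $\tau_j$ and $S_j$ recursively. The interval $S_j$ is the smallest one containing $J$ and $z([\tau_0,\tau_j])$. The time $\tau_{j+1}$ is the first switching after $\tau_j$ that takes place outside $S_j$ and sends the state away from $S_j$. If there is none, stage $j$ is the last stage. Let $\hat r_j$ be the margin just after $\tau_j$, and set

$$P_{j+1}=P_j+\hat r_j+2\nu.$$

Suppose that $E+\nu\le P_j$ on $S_j$ and $w(\tau_j)\le P_j$. We claim that during stage $j$, one has $w\le P_j$ whenever the state is outside $S_j$ and moving away from it. This is clear on the leg in progress at $\tau_j$ and on legs that start in $S_j$. Any other leg starts outside $S_j$, heads towards it, and follows an outward motion. By induction on the legs, it starts with $w\le P_j+\hat r_j$. It must cross $J$ before moving outwards, and then

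$$w\le(P_j+\hat r_j)e^{-\lambda m/g}\le P_j.$$

This proves the claim.

Every new point is reached in outward motion, with measured error at most $P_j+\hat r_j$. Hence $E+\nu\le P_{j+1}$ at all points visited in stage $j$. If the stage ends, then also $w(\tau_{j+1})\le P_{j+1}$, and the induction on $j$ continues.

It remains to bound the numbers $P_j$. The leg $k$ that ends at $\tau_{j+1}$ retraces an interval $S\subset S_{j+1}\setminus S_j$ covered by leg $k-1$. Compare the two visits to $a=z(\tau_{j+1})$. At the first, $\varphi_m\ge E(a)-\nu$. On arrival at the second, $\varphi_m\le E(a)+\nu$. In between, $\varphi_m$ jumps up by $r_k$ and decays by at most $3\lambda ghT(S)$. Thus $r_k-2\nu\le3\lambda ghT(S)$, and

$$\hat r_{j+1}+2\nu\le2(r_k-2\nu)\le12\lambda h\,T(S_{j+1}\setminus S_j).$$

Summing, every stage that occurs satisfies

$$P_{j+1}\le P_0+r_0+2\nu+12\lambda hT(K_0).$$

By (15), the right side is less than $gh$ for small $\nu$. So the state stays in $K_I(J)$. Finally, (5) holds for the measured errors and gives $t_k\to\infty$. $\square$

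### 4.2 Time-Scaling and Convergence Result

For $\mu>0$, the *scaled controller* holds $u=0$ until time $1/\mu$. It then runs (2) with $\mu\rho$ and $\mu\lambda$ in place of $\rho$ and $\lambda$. The margins are unchanged.

**Theorem 3.** *Consider (14), with $A$ Hurwitz and $b\ne0$, and put $z=bv$. Let the initial states range over a compact set with $z(0)\in\mathcal Z$. Suppose that the reduced plant $\dot z=bu$, with the map $\Phi$ and the modulation $\rho$, satisfies the hypotheses of Theorem 1(i) or Theorem 2(i).*

*Then, for slow tunings with $r>0$, there is $\mu^*>0$ such that for $0<\mu\le\mu^*$ the scaled controller gives the corresponding conclusion for $z$ and $\Phi(z)$. The plant state is bounded, and $Cx-z=O(\mu)$ uniformly for $t\ge1/\mu$. The number $\mu^*$ depends on the plant, the tuning and the compact set.*

**Proof:** Fix the ladder and the tuning from the relevant proof, and let $\nu$ be given by Proposition 2. The variable $\xi=x+A^{-1}Bv$ satisfies

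$$\dot\xi=A\xi+A^{-1}Bu,\qquad Cx=z+C\xi.$$

At time $1/\mu$ it is exponentially small in $1/\mu$. In the time variable $\mu t-1$, the system is the perturbed loop with $\phi=0$ and $\zeta=E(z+C\xi)-E(z)$.

Up to the first time at which $|\zeta|=\nu$, Proposition 2 gives $z\in K_0$. (To apply it, freeze $\zeta$ after that time.) On this time interval $u=O(\mu)$, and hence $\xi=O(\mu)$ because $A$ is Hurwitz. Uniform continuity of $E$ near $\overline{K_0}$ then gives $|\zeta|\le\nu/2$ for small $\mu$. So $|\zeta|$ never reaches $\nu$, and Proposition 2 applies for all time. $\square$

**Remark 3** (Drift and internal dynamics). Proposition 2 also covers $\dot z=\phi_1+b(z)u$, where $\phi_1$ may depend on time and on unmeasured states. It suffices that $\phi_1$ has a bound, independent of the control, that is valid as long as $z$ has stayed in $K_0$. One multiplies $\rho$ and $\lambda$ by a *large* $\mu$ and omits the waiting period. In the scaled time, the drift is $\phi_1/\mu$.

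## 5 Conclusions

Under slow tuning, the scalar monitoring function controller selects the dominant peak whenever one exists. Dominance is decided by dwell time, so a decreasing margin alone can lead to a peak that is not the highest. Exponential modulation restores global optimization to any prescribed accuracy over the class (A3). For amplitude ratio $R$, its loss has leading term $\sqrt{LD\Omega\ln2/\ln R}$, which is optimal among nondecreasing modulations under slow tuning. With a positive final margin, the practical guarantees persist under small perturbations and under stable linear dynamics of unknown relative degree.

The tuning bounds (7) are conservative, and the results do not cover large $\lambda$. The selection rule for fast schedules, where random branching as in [13] may appear, and the multivariable case remain open.
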